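# AVOIDANCE OF TRAPS IN ASYNCHRONOUS STOCHASTIC APPROXIMATIONS: SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous stochastic approximation with local clocks and persistent additive noise is studied near a hyperbolic saddle with a generic Jacobian. The stepsizes are $a(n)=cn^{-\alpha}$, $1/2<\alpha\le1$, with a logarithmic factor allowed when $\alpha=1$. The update order and the delays may depend on the past. The sampling probabilities are bounded below and within $O(n^{-\gamma})$ of uniform, $\gamma>0$, and the delays have bounded conditional moments of order $b$. All such schedules avoid the saddle almost surely if and only if $b\ge\alpha/2$ and $\gamma+\lambda\lim na(n)\ge1/2$, where $\lambda$ is the slowest rate of attraction at the saddle. For gradient systems with sampling probabilities that are merely bounded below, avoidance of all nondegenerate saddles is guaranteed if and only if $b\ge\alpha/2$ and $na(n)\to\infty$.

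**Key words.** asynchronous algorithms, stochastic approximation, communication delays, local clocks, avoidance of traps

**AMS subject classifications.** 62L20, 93E25

## 1. Introduction.

The ODE method locates the limits of a stochastic approximation algorithm among the equilibria of a vector field. For centralized algorithms, a second group of results then eliminates the unstable equilibria, provided the noise is rich enough. These go back to Pemantle [14] and Brandière and Duflo [6]; see also [4] and the corrected and extended treatment of Raimond and Tarrès [15].

Borkar [2, 3] carried out the first step for an asynchronous scheme in which each processor reads its stepsize off its own update count. The update order and the delays may depend on the past. For stepsizes such as $1/n$, the delays need only a conditional moment of some positive order. Stability and convergence for such schemes have since been developed further in [16, 19]. The last remark of [2] asks whether the algorithm prefers some equilibria to others. We show that under the hypotheses of [2] it need not even reject saddles, and we find the exact conditions under which it does.

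Saddle avoidance is known for noiseless coordinate descent in cyclic order [13] and in independent uniform order [7]. Finite-time escape estimates are known for asynchronous gradient methods with bounded delays [5, 18]. Adversarial delays are known to slow down convex optimization [1]. Our results concern the stepsizes and additive noise in (B1) and (B2) below, and they add the following.

1. For a generic saddle and sampling bias $O(n^{-\gamma})$, $\gamma>0$, we obtain the necessary and sufficient condition stated in the abstract (Theorem 4.1). The field need not be a gradient. The boundary cases are included. In those cases the perturbation can be of order $n^{-1/2}$, so it lacks the square summability required in [6] and [15, Theorem 2.2.4].

2. The schedules that trap the algorithm in that theorem leave the limiting ODE unchanged, and their update frequencies converge to uniform at a polynomial rate. For $a(n)=1/(n\log n)$, a bias of order $n^{-0.49}$ suffices at every generic saddle, with Gaussian noise and no delays.

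3. For gradient systems, with sampling probabilities only bounded below, we determine which stepsizes and delay moments guarantee avoidance of every nondegenerate saddle (Theorem 4.2). Of the examples $1/(n\log n)$, $1/n$, and $(\log n)/n$ in [2], only the last qualifies, and it requires delays with a moment of order $1/2$.

4. In a planar example with $a(n)=1/n$, a slight fixed preference for updating the larger component already creates a trap (Proposition 3.1).

The rest of this section sets up the algorithm. Section 2 contains the assumptions and basic estimates. Section 3 constructs the traps, section 4 proves the converse and the two characterizations, and section 5 lists what remains open.

Let $d\ge2$ and $I=\{1,\dots,d\}$. At time $n$, an index $\varphi_n\in I$ and delays $\tau_{ij}(n)\in\{0,\dots,n\}$ are chosen, with $\tau_{ii}(n)=0$. Put $\nu(n,i)=\sum_{m=0}^nI\{\varphi_m=i\}$. From a prescribed $X(0)\in R^d$, the algorithm is

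$$X_i(n+1)=X_i(n)+a(\nu(n,i))\big[f_i(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n)))+\xi(n)\big]I\{\varphi_n=i\}.\tag{1.1}$$

This is [2, (1.5)] with one update at a time and additive noise.

Let $\mathcal F_n$ be generated by the indices, delays, and noise before time $n$, and let $p_i(n)=P(\varphi_n=i\mid\mathcal F_n)$. A *schedule* specifies the conditional law of the index and delays at time $n$ given $\mathcal F_n$. For $\gamma\ge0$ and $b>0$, it belongs to $\mathcal S(\gamma,b)$ if there are constants $\delta,C>0$ such that, for all $i,j,n$,

$$p_i(n)\ge\delta,\qquad|p_i(n)-1/d|\le C(n+1)^{-\gamma},\qquad E[\tau_{ij}(n)^b\mid\mathcal F_n,\varphi_n]\le C.\tag{1.2}$$

These classes shrink as $\gamma$ or $b$ increases. For $\gamma=0$ the middle condition is void.

## 2. Preliminaries.

We treat the stepsizes, the noise, and the vector field in turn. Assumptions (B1)–(B3) are in force throughout.

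**(B1)** $a(n)\in(0,1)$, and for large $n$ either $a(n)=c(\log n)^q/n$ with $q\ge-1$, in which case we put $\alpha=1$, or $a(n)=cn^{-\alpha}$ with $1/2<\alpha<1$.

The same formula defines $a(t)$ for large real $t$. This function decreases and satisfies $|a'(t)|\le Ca(t)/t$. Set

$$\ell=\lim_nna(n)\in[0,\infty],\qquad\varepsilon_n=a(n/d)/d.$$

Then $n\varepsilon_n\to\ell$ and $\varepsilon_n=n^{-\alpha+o(1)}$.

**(B2)** The $\xi(n)$ are identically distributed real random variables with mean zero, finite moments of all orders, and support $R$. Each $\xi(n)$ is independent of the $\sigma$-field generated by $\mathcal F_n$, $\varphi_n$, and the delays at time $n$.

Thus a schedule never sees the noise that it is about to meet.

**(B3)** $f$ is Lipschitz on $R^d$ and $C^2$ near $0$, with $f(0)=0$. The matrix $A=Df(0)$ has eigenvalues in both open half-planes and none on the imaginary axis.

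When $\alpha=1$, every schedule in $\mathcal S(0,b)$, for any $b>0$, satisfies the stepsize, sampling, and delay assumptions (A1)–(A3) of [2].

For large $n$, write (1.1) as

$$X(n+1)=X(n)+\varepsilon_n[M_nf(X(n))+r_n+\zeta_n],\qquad M_n=\operatorname{diag}\Big(\frac{p_i(n)a(\nu(n-1,i)+1)}{\varepsilon_n}\Big).\tag{2.1}$$

Here $E[\zeta_n\mid\mathcal F_n]=0$, while $r_n$ is $\mathcal F_n$-measurable and vanishes if there are no delays. On the event

$$\max_{m\le n}|X(m)|\le K,\qquad\min_i\nu(n-1,i)\ge n/K,\tag{2.2}$$

each conditional moment of $\zeta_n$ is bounded by a constant independent of $n$. By (B2) and $p_i(n)\ge\delta$, its conditional covariance there is at least a positive constant times the identity.

**Lemma 2.1.** *Let $z_n$ be $\mathcal F_{n+1}$-measurable, with $E[z_n\mid\mathcal F_n]=0$ and $E[|z_n|^k\mid\mathcal F_n]\le C_k$ for all $n,k$. Let $\eta>0$. For large $N$, with conditional probability at least $1-C/N$ given $\mathcal F_N$,*

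$$\Big|\sum_{m=n}^{n+j-1}\varepsilon_mz_m\Big|\le\varepsilon_nn^\eta\sqrt j\qquad\text{for all }n\ge N,\ 1\le j\le n.\tag{2.3}$$

*In particular, (2.3) holds almost surely (a.s.) for some random $N$. The same is true with all the $\varepsilon$'s replaced by $1$.*

*Proof.* By Burkholder's inequality [11], the sum has conditional $L^k$-norm at most $C_k'\varepsilon_n\sqrt j$. Take $k\ge\max(2,3/\eta)$, apply Markov's inequality, and sum over $j$ and $n$. □

**Lemma 2.2.** *For a schedule in $\mathcal S(0,b)$, a.s. $\nu(n,i)\ge\delta n/2$ eventually, and the diagonal entries of $M_n$ eventually lie in a deterministic compact subinterval of $(0,\infty)$. For a schedule in $\mathcal S(\gamma,b)$ with $0<\gamma\le1/2$, a.s.*

$$M_n=\mathrm{Id}+O(\omega_n),\qquad\omega_n=n^{-\gamma}+(\log\log n/n)^{1/2}.$$

*Proof.* The maximal Azuma inequality along powers of two gives $\nu(n-1,i)=\sum_{m<n}p_i(m)+O(\sqrt{n\log\log n})$ a.s. Now use (1.2) and (B1). □

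So whenever $\gamma>0$, the limiting ODE is $\dot x=f(x)$. This is the equipartition of time of [2].

Let $R^d=E^-\oplus E^+$ be the splitting into the stable and unstable subspaces of $A$, and write $x=x^-+x^+$. Let $-\lambda$ be the largest negative real part of an eigenvalue. We call the saddle *generic* if the following hold.

**(G1)** The eigenvalues of real part $-\lambda$ are one simple real eigenvalue or one simple conjugate pair. Denote the associated real invariant subspace by $E^{(1)}$.

**(G2)** For every nonzero $x\in E^{(1)}$, the map $U\mapsto((AU-UA)x)^+$ takes the diagonal matrices onto $E^+$.

**(G3)** Every row of $A$ has a nonzero off-diagonal entry.

**Lemma 2.3.** *Condition* (G2) *holds if $E^{(1)}$ is spanned by one vector with no zero entry. Conditions* (G1)–(G3) *hold for Lebesgue almost every matrix allowed by* (B3), *and for almost every symmetric one.*

*Proof.* If $Av=-\lambda v$, then $(AU-UA)v=(A+\lambda\,\mathrm{Id})Uv$. If $v$ has no zero entry, $Uv$ ranges over $R^d$. Since $A+\lambda\,\mathrm{Id}$ is invertible on $E^+$, the first claim follows.

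Almost every matrix, and almost every symmetric matrix, has simple eigenvalues whose real parts differ except for conjugates, and has no zero entry in itself or in its eigenvectors. It remains to verify (G2) when $\dim E^{(1)}=2$. In that case $1\le\dim E^+\le d-2$.

Fix such an $A$ with simple spectrum. By duality, (G2) fails for $SAS^{-1}$ exactly when

$$B=S(xw^TA-Axw^T)S^{-1}$$

has zero diagonal for some unit vectors $x\in E^{(1)}$ and $w\in(E^-)^\perp$. Restrict $S$ to the open set of full measure on which every nonzero vector of $SE^{(1)}$ has at most one zero entry, and no real left eigenvector of $SAS^{-1}$ has any.

We claim that a diagonal matrix commuting with $B$ is scalar. Otherwise a diagonal projection $P\ne0,\mathrm{Id}$ commutes with $B$. As $x$ and $Ax$ are independent, $B$ has rank one or two.

- In rank one, $w^TS^{-1}$ is a left eigenvector of $SAS^{-1}$ and spans the row space of $B$. It is then a left eigenvector of $P$, and so has a zero entry.
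- In rank two, $SE^{(1)}$ is $P$-invariant. It then lies in a coordinate hyperplane, or contains two nonzero vectors with disjoint supports. Since $d\ge3$, it contains a nonzero vector with two zero entries.

Both possibilities were excluded, which proves the claim.

Replacing $S$ by $e^{tC}S$ changes $B$ at the rate $CB-BC$, and $\operatorname{tr}(U(CB-BC))=\operatorname{tr}(C(BU-UB))$. By the claim, $(S,x,w)\mapsto\operatorname{diag}B$ is therefore a submersion into the $(d-1)$-dimensional space of vectors with zero sum. Its zero set has dimension $d^2+\dim E^+-(d-1)<d^2$, so it projects to a null set of matrices $S$. Fubini's theorem in $(A,S)$ completes the proof. □

Under (G1), write $E^-=E^{(1)}\oplus E^{(2)}$ with $E^{(2)}$ invariant. We then use an inner product that makes $E^{(1)},E^{(2)},E^+$ orthogonal and satisfies, for some $\lambda'>\lambda$ and $\mu>0$,

$$\langle Ax,x\rangle=-\lambda|x|^2\text{ on }E^{(1)},\qquad\langle Ax,x\rangle\le-\lambda'|x|^2\text{ on }E^{(2)},\qquad\langle Ax,x\rangle\ge\mu|x|^2\text{ on }E^+.\tag{2.4}$$

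By the stable manifold theorem [17], there is a $C^2$ map $g:E^-\to E^+$ with $g(0)=0$ and $Dg(0)=0$ whose graph is invariant for $\dot x=f(x)$ near $0$. Cut $g$ off so that it has compact support, and put

$$Y(x)=x^+-g(x^-).$$

Near $0$, the $C^1$ function $DY(x)f(x)$ vanishes where $Y$ does. Hence, near $0$,

$$DY(x)f(x)=R(x)Y(x),\qquad R\text{ continuous},\quad R(0)=A|_{E^+}.\tag{2.5}$$

## 3. Convergence to the saddle.

All the constructions start in the same way. Let $N$ be a large multiple of $d$, and suppose there are no delays before time $N$. With positive probability, the first $N$ indices cycle through $1,\dots,d$ and the points $X(d),X(2d),\dots,X(N)$ fall in prescribed nonempty open sets. This follows from $p_i(n)\ge\delta$ and the full support of the noise. We call such an event an *entry event*.

Given $\eta>0$, let $G$ be the part of the entry event on which the bounds of Lemma 2.1 hold from time $N$ on for

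$$\zeta_n\,I\{|X(n)|\le1,\ \min_i\nu(n-1,i)\ge n/(2d)\}$$

and, with unit weights, for $I\{\varphi_n=i\}-p_i(n)$. In each construction the conditional moments of these variables are bounded independently of $N$. So $G$ has conditional probability $1-O(1/N)$ given the entry event. Summing over dyadic intervals gives, on $G$,

$$\nu(n-1,i)=\sum_{m<n}p_i(m)+O(n^{1/2+\eta}),\qquad n\ge N.\tag{3.1}$$

In this section the implied constants are deterministic.

We first steer by the update order. The schedule will advance some clocks and then let the others catch up. All clocks end where they would have ended anyway, and the net effect is a commutator.

Fix $\theta\in(0,1/2)$ and a large $n$. Put $m=[\theta n]$, $h=m\varepsilon_n$, and $T(t)=\min(t-n,\,n+2m-t)$. Let $\Phi'=a$. For $u\in R^d$ and $U=\operatorname{diag}(u)$, consider on $[n,n+2m]$ the equation

$$\dot x_i(t)=\dot\psi_i(t)f_i(x(t)),\qquad\psi_i(t)=\Phi\big((t+u_iT(t))/d\big),\qquad x(n)=x.\tag{3.2}$$

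Define $\Lambda(x)u=((AU-UA)Ax)^+$.

**Lemma 3.1.** *Let $\ell<\infty$, and let $\Delta=\theta+|x|+|u|$ be sufficiently small. Then $x(t)=x+O(h|x|)$, and $x'=x(n+2m)$ satisfies*

$$x'=x+2hAx+O(\Delta h|x|),\tag{3.3}$$

$$Y(x')=Y(x)+h^2\Lambda(x)u+O\big(h|Y(x)|+\Delta h^2|x||u|\big).\tag{3.4}$$

*The constants do not depend on $\theta,n,x,u$.*

*Proof.* Note that $h=O(\theta)$. Let $\psi(t)=\Phi(t/d)$ and $W=\operatorname{diag}(\psi_i-\psi)$. Then $W$ vanishes at both endpoints, and

$$\dot\psi=\varepsilon_n(1+O(\theta)),\qquad W=\varepsilon_nT(t)U+O(\theta h|u|),\qquad\dot W=O(\varepsilon_n|u|).$$

Since $\dot x=(\dot\psi\,\mathrm{Id}+\dot W)f(x)$, Gronwall's inequality gives the first claim and (3.3).

For (3.4) we use a substitution of the type introduced by Goh [10], namely $z(t)=x(t)-W(t)f(x(t))$. With $f$ and $Df$ evaluated at $x(t)$ unless indicated otherwise,

$$\begin{aligned}\dot z&=\dot\psi f-W\,Df\,(\dot\psi\,\mathrm{Id}+\dot W)f\\&=\dot\psi\big[f(z)+(Df\,W-W\,Df)f+O(h|u|^2|x|)\big]\\&=\dot\psi\big[f(z)+\varepsilon_nT(t)(AU-UA)Ax+O(\Delta h|u||x|)\big].\end{aligned}$$

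By (2.5),

$$\frac d{dt}Y(z)=\dot\psi\big[R(z)Y(z)+\varepsilon_nT(t)\Lambda(x)u+O(\Delta h|u||x|)\big].$$

Gronwall's inequality gives $|Y(z)|=O(|Y(x)|+h^2|u||x|)$. Now integrate, using $\int\dot\psi\,\varepsilon_nT\,dt=h^2(1+O(\theta))$ and the equality of $z(t)$ and $x(t)$ at the endpoints. □

**Theorem 3.1.** *Assume* (G1) *and* (G2), *and let $\gamma>0$ satisfy $\gamma+\ell\lambda<1/2$. There is a schedule without delays, belonging to $\mathcal S(\gamma,b)$ for every $b$, under which $P(X(n)\to0)>0$ for every $X(0)$.*

*Proof.* Choose $\beta_0,\beta$, and $\eta>0$ with

$$\ell\lambda<\beta_0,\qquad\beta_0+\gamma<\beta<1/2-\eta.$$

We shall choose $\sigma$ small, then $\theta$ and $\varrho$ much smaller, and finally $N$ large. Define

$$n_0=N,\qquad m_k=[\theta n_k],\qquad n_{k+1}=n_k+2m_k,\qquad h_k=m_k\varepsilon_{n_k},\qquad x_k=X(n_k).$$

Then $h_k=n_k^{o(1)}$ and $\sum h_k=\infty$. The schedule will maintain

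$$|Y(x_k)|\le n_k^{-\beta},\qquad|x_k^{(2)}|\le\sigma|x_k^{(1)}|,\qquad n_k^{-\beta_0}\le|x_k^{(1)}|\le\varrho.\tag{3.5}$$

These inequalities are strict for $k=0$ at the point $v+g(v)$, where $v\in E^{(1)}$ and $|v|=\varrho/2$. So they hold for $k=0$ on an entry event.

Suppose (3.5) holds. Then $|x_k^+|\le(C\varrho+N^{\beta_0-\beta})|x_k^{(1)}|$, so the direction of $x_k$ is close to $E^{(1)}$. By (G2) and compactness, $\Lambda(x_k)$ has a right inverse of norm at most $C/|x_k|$. Let $u$ be the solution of

$$h_k^2\Lambda(x_k)u=-Y(x_k)$$

that minimizes $\sum u_i^2$. Since $\Lambda(x_k)$ annihilates constant vectors, $\sum u_i=0$. Moreover, for large $N$,

$$|u|\le\frac{C|Y(x_k)|}{h_k^2|x_k|}\le n_k^{-\gamma}.\tag{3.6}$$

If (3.5) fails, put $u=0$.

Sample uniformly before time $N$. In the $k$th block, use $p_i=(1+u_i)/d$ for the first $m_k$ steps and $p_i=(1-u_i)/d$ for the remaining $m_k$. This schedule satisfies (1.2).

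We prove (3.5) on $G$ by induction. In the $k$th block, $\sum_{j<n}p_i(j)=(n+u_iT(n))/d$, with $T$ defined for that block. By (3.1),

$$\varepsilon_n(M_n)_{ii}=(\psi_i(n+1)-\psi_i(n))(1+O(n^{-1/2+\eta})).$$

Thus (2.1) is a perturbed Euler scheme for (3.2) started at $x_k$. By (2.3) and the discrete Gronwall inequality,

$$|X(n)-x(n)|=O(n_k^{-1/2+\eta}),\qquad n_k\le n\le n_{k+1}.\tag{3.7}$$

This is first obtained up to and including the exit time from the unit ball, and it shows that no exit occurs.

Put $\Delta'=\theta+\varrho+N^{-\gamma}$. By (3.4), (3.6), and (3.7),

$$|Y(x_{k+1})|\le C\Delta'n_k^{-\beta}+Cn_k^{-1/2+\eta}\le\tfrac12n_k^{-\beta}\le n_{k+1}^{-\beta}.$$

For large $N$, the error in (3.7) is at most $\Delta'h_k|x_k|$. Hence (3.3) and (2.4) give

$$|x_{k+1}^{(1)}|=\big(1-2h_k(\lambda+O(\Delta'))\big)|x_k^{(1)}|,\tag{3.8}$$

$$|x_{k+1}^{(2)}|\le(1-2h_k\lambda')|x_k^{(2)}|+C\Delta'h_k|x_k^{(1)}|.$$

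The second inequality in (3.5) is preserved if $\Delta'$ is small compared with $\sigma(\lambda'-\lambda)$. The upper bound in the third is preserved by (3.8). For the lower bound, compare

$$2h_k=(\ell+o(1))\frac{2m_k}{n_k},\qquad\Big(\frac{n_k}{n_{k+1}}\Big)^{\beta_0}=1-(\beta_0+O(\theta))\frac{2m_k}{n_k},$$

and use $\ell\lambda<\beta_0$. This completes the induction.

Finally, (3.8) and $\sum h_k=\infty$ give $x_k\to0$. By (3.7) and Lemma 3.1, $X(n)\to0$ on $G$. □

The next two constructions use a deterministic estimate. Set $\operatorname{sgn}0=1$.

**Lemma 3.2.** *Let $b,\eta,\kappa,K>0$ with $b+\eta<1/2$. Suppose $y_{m+1}=y_m+\varepsilon_m(g_m+z_m)$ for $N\le m<n$, where*

$$|y_N|\le\varepsilon_N,\qquad|g_m|\le K,\qquad g_m\operatorname{sgn}y_m\le-\kappa m^{-b}.$$

*Suppose $\{z_m/K\}$ satisfies (2.3) for all sums within this range. If $N$ is large, then $|y_n|\le C\varepsilon_nn^{b+2\eta}$, with $C$ independent of $N$ and $n$.*

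*Proof.* Let $l\ge N$ be the least index such that $\operatorname{sgn}y_m$ is constant on $[l,n]$. Either $l=N$ or the sign has just changed, so $|y_l|\le C\varepsilon_ll^\eta$. For $j\le\min(l,n-l)$,

$$0\le|y_{l+j}|\le\varepsilon_l\big(Cl^\eta+Kl^\eta\sqrt j-\kappa'l^{-b}j\big)$$

with some $\kappa'>0$. The right side is negative at $j=l$, so $n<2l$. Its maximum over $j$ is $O(\varepsilon_ll^{b+2\eta})$. □

**Theorem 3.2.** *Assume* (G3), *and let $b<\alpha/2$. There is a schedule with independent uniform $\varphi_n$, belonging to $\mathcal S(\gamma,b)$ for every $\gamma$, under which $P(X(n)\to0)>0$ for every $X(0)$.*

*Proof.* For each $i$, choose $j(i)\ne i$ with $A_{ij(i)}\ne0$. Let $e_j$ denote the coordinate vectors. Take $\varrho$ so small that $f_i(te_{j(i)})$ is nonzero, with the sign of $tA_{ij(i)}$, for $\varrho\le|t|\le2\varrho$. Use the entry event

$$X(d)\in(\varrho,2\varrho)^d,\qquad X(2d)\in(-2\varrho,-\varrho)^d,\qquad\max_i|X_i(N)|<\varepsilon_N.$$

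Suppose $n\ge N$ and $\varphi_n=i$. With probability $n^{-b}$, let processor $i$ read an old value of component $j(i)$. It reads the value from time $d$ if $A_{ij(i)}\operatorname{sgn}X_i(n)<0$, and from time $2d$ otherwise. All other delays are zero. The conditional $b$th moments of the delays are at most $1$.

Choose $\eta>0$ with $b+2\eta<\alpha/2$. We claim that $\max_i|X_i(n)|\le n^{-b-\eta}$ for all $n\ge N$ on $G$. Suppose this holds at the times $m\in[N,n)$. At such a time, an ordinary reading gives $f_i=O(m^{-b-\eta})$. An old reading gives a value bounded away from zero, of sign opposite to $\operatorname{sgn}X_i(m)$. Also $(M_m)_{ii}\in[1/2,2]$ by (3.1). Thus Lemma 3.2 applies to each $X_i$ for large $N$, and yields

$$|X_i(n)|\le C\varepsilon_nn^{b+2\eta}\le n^{-b-\eta}.$$

The claim follows by induction. □

A trap can also arise from a rule that ignores both the time and the field. Let $d=2$ and $f=-\nabla V$, where

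$$V(x)=\frac\lambda2\Big(x_1^2+x_2^2-\log\big(1+(x_1-x_2)^2\big)\Big).$$

This is a strict Liapunov system in the sense of [2], with two minima and a generic saddle at $0$. It satisfies $f_i(x)=-\lambda x_i+O(|x_1-x_2|)$.

**Proposition 3.1.** *In this example, let $0<\lambda<1/2$, let $a(n)=1/n$ for $n\ge2$, and let there be no delays. Fix $\epsilon\in(0,1/2)$, and update the larger component (the first, in a tie) with probability $1/2+\epsilon$. Then $P(X(n)\to0)>0$.*

*Proof.* Put $y_n=X_1(n)-X_2(n)$ and $\pi(k)=\prod_{j=1}^k(1-\lambda/j)$. Then $k^\lambda\pi(k)$ has a positive finite limit. Let $S_i(n)=X_i(n)/\pi(\nu(n-1,i))$. Choose $\eta>0$ with $2\lambda+3\eta<1$, and use the entry event $|X_i(N)-\pi(N/2)|<\varepsilon_N/2$, $i=1,2$. For a small $\epsilon'>0$, we shall maintain

$$|y_n|\le n^{\lambda-1+3\eta},\qquad|S_i(n)-1|\le\epsilon',\quad i=1,2.\tag{3.9}$$

At the $k$th update of component $i$, the variable $S_i$ changes by

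$$\frac{\xi(n)+O(|y_n|)}{k\pi(k)}.\tag{3.10}$$

The noise terms after time $N$ have total variance $O(N^{2\lambda-1})$. By Kolmogorov's inequality, their partial sums stay within $\epsilon'/2$ of zero, for both $i$, with conditional probability tending to $1$. Intersect this event with $G$.

Suppose (3.9) holds at the times $m\in[N,n)$. Then $y_m$ is negligible compared with $X_i(m)$, so $\pi(\nu(m-1,1))/\pi(\nu(m-1,2))=1+O(\epsilon')$. It follows that $\nu(m-1,i)/m=1/2+O(\epsilon')$ and that $X_i(m)$ is of order $m^{-\lambda}$. If $\epsilon'$ is small compared with $\epsilon$, then

$$\big((M_m)_{11}-(M_m)_{22}\big)\operatorname{sgn}y_m\ge\epsilon.$$

Lemma 3.2 therefore applies to $y$ with $b=\lambda$, and gives the first bound in (3.9) at time $n$. The terms $O(|y_m|)$ in (3.10) contribute $O(\sum_{m\ge N}m^{2\lambda-2+3\eta})$, which tends to zero as $N\to\infty$. This gives the second bound. Hence $X_i(n)=O(n^{-\lambda})$ on an event of positive probability. □

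## 4. Nonconvergence.

Let $\Gamma=\{X(n)\to0\}$. Until the end of Lemma 4.5, we fix a schedule in $\mathcal S(\gamma,b)$ with $b\ge\alpha/2$, and assume one of the following.

*Case 1.* (G1) holds, $\gamma>0$, and $\gamma+\ell\lambda\ge1/2$.

*Case 2.* $A$ is symmetric, $\gamma=0$, and $\ell=\infty$.

Since the classes are nested, we may take $b=\alpha/2$ and $\gamma\le1/2$. Constants in pathwise estimates may now be random. Almost surely on $\Gamma$, (2.2) holds for some integer $K$ and all large $n$. Applying Lemma 2.1 to $\zeta_n$ times the indicator of (2.2), we see that $\{\zeta_n\}$ eventually satisfies (2.3), a.s. on $\Gamma$.

Put $Q(x)=|x^-|^2-|x^+|^2$ in Case 1 and $Q(x)=-x^TAx$ in Case 2. In both cases $Q$ takes negative values. By Lemma 2.2, there is $\kappa>0$ such that, a.s. on $\Gamma$, for all large $n$ and all $x$ near $0$,

$$DQ(x)M_nf(x)\le-\kappa|x|^2.\tag{4.1}$$

In Case 1 this follows from (2.4) and $M_n\to\mathrm{Id}$. In Case 2 it follows from $DQ(x)M_nAx=-2(Ax)^TM_nAx$.

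**Lemma 4.1.** *Let $0\le\beta<\alpha/2$. Almost surely on $\Gamma$, if $X(n)=O(n^{-\beta})$, then $r_n=O(n^{-b}+n^{-\beta}\varepsilon_n^b)$.*

*Proof.* The Lipschitz property gives

$$|r_n|\le C\sum_{i,j}\sum_{k=0}^nP(\tau_{ij}(n)=k\mid\mathcal F_n)\,|X(n)-X(n-k)|.$$

The terms with $k>n/2$ contribute $O(n^{-b})$. In particular, $r_n=O(n^{-\beta})$. For $k\le n/2$, use (2.1) and (2.3) with $\eta<\alpha/2-\beta$. Since $b\le1/2$,

$$|X(n)-X(n-k)|\le Cn^{-\beta}\min\{1,\ k\varepsilon_n+\sqrt{k\varepsilon_n}\}\le Cn^{-\beta}(k\varepsilon_n)^b.$$

The moment bound in (1.2) finishes the proof. □

**Lemma 4.2.** *Almost surely on $\Gamma$, $r_n=O(n^{-1/2}+\varepsilon_n^{1/2})$.*

*Proof.* For $\alpha=1$, take $\beta=0$ in Lemma 4.1.

For $\alpha<1$, that choice gives $r_n=O(n^{-\alpha^2/2})$. It suffices to deduce that $X(n)=O(n^{-\alpha^2/2})$. A second application of Lemma 4.1 then gives $r_n=O(n^{-\alpha/2}+n^{-\alpha^2})=O(n^{-\alpha/2})$.

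Fix a small $h>0$ and a large $n_0$. Let $n_{k+1}$ be the first $n$ with $\sum_{m=n_k}^{n-1}\varepsilon_m\ge h$. Put $x_k=X(n_k)$, $Q_k=Q(x_k)$, and $v_k=n_k^{-\alpha^2/2}$. Then $v_k$ decreases and $v_{k+1}/v_k\to1$.

Within the $k$th block, the partial sums of $\varepsilon_m(r_m+\zeta_m)$ are $O(v_k)$. Gronwall's inequality gives

$$|X(m)-x_k|\le Ch|x_k|+O(v_k),\qquad n_k\le m\le n_{k+1}.\tag{4.2}$$

Consequently $x_{k+1}-x_k=\sum_m\varepsilon_mM_mf(x_k)+O(h^2|x_k|+v_k)$. By (4.1), for small $h$ and large $k$,

$$Q_{k+1}\le Q_k-\tfrac12\kappa h|x_k|^2+Kv_k^2\le Q_k-\theta|Q_k|+Kv_k^2\tag{4.3}$$

with some $\theta\in(0,1)$ and $K<\infty$.

Iterating (4.3) shows that $\max(Q_k,0)=O(v_k^2)$. If $Q_k<-Kv_k^2/\theta$ for one large $k$, then the sequence decreases from there on, contradicting $Q_k\to0$. Thus $Q_k=O(v_k^2)$. The first inequality in (4.3) now gives $x_k=O(v_k)$, and (4.2) extends this to the intermediate times. □

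**Lemma 4.3.** *If $\ell<\infty$, then $(M_n-\mathrm{Id})f(X(n))=O(n^{-1/2})$ a.s. on $\Gamma$.*

*Proof.* We are in Case 1, and by Lemma 2.2 it suffices to bound $\omega_n|X(n)|$. Let $0<\beta<1/2$. By Lemma 4.2 and (2.3),

$$H_n=\sum_{m\ge n}\varepsilon_m(r_m+\zeta_m)=O(n^{-\beta}).$$

The sequence $x_n=X(n)+H_n$ tends to zero and satisfies

$$x_{n+1}=x_n+\varepsilon_n(Ax_n+e_n),\qquad|e_n|\le C(\omega_n+|x_n|)|x_n|+Cn^{-\beta}.$$

Put $s_n=|x_n^-|$ and $w_n=|x_n^+|$. By (2.4),

$$s_{n+1}\le(1-\lambda\varepsilon_n+C\varepsilon_n^2)s_n+\varepsilon_n|e_n|,\qquad w_{n+1}\ge(1+\mu\varepsilon_n)w_n-\varepsilon_n|e_n|.$$

For large $n$, therefore, $w_{n+1}-s_{n+1}\ge w_n-s_n-C\varepsilon_nn^{-\beta}$. Summing to infinity gives $w_n\le s_n+Cn^{-\beta}$, whence

$$s_{n+1}\le\big(1-\varepsilon_n(\lambda-C\omega_n-C|x_n|)\big)s_n+C\varepsilon_nn^{-\beta}.\tag{4.4}$$

Suppose $\ell=0$, so that $\gamma=1/2$. The partial sums $t_n$ of $\{\varepsilon_m\}$ satisfy $t_n=o(\log n)$ and $t_n\ge c'\log\log n$ for some $c'>0$. By (4.4), $s_n=O(e^{-\lambda t_n/2})$. So $|X(n)|$ is bounded by a negative power of $\log n$, which suffices.

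Suppose $\ell>0$, so that $\varepsilon_n=\ell/n$. By (4.4), $X(n)=O(n^{-\beta'})$ for every $\beta'<\min(\ell\lambda,1/2)$. This suffices if $\ell\lambda\ge1/2$, because $\gamma>0$. Otherwise it shows that $\sum\varepsilon_n(\omega_n+|x_n|)<\infty$. Then (4.4) with $\beta>\ell\lambda$ gives $X(n)=O(n^{-\ell\lambda})$, and the claim follows from $\gamma+\ell\lambda\ge1/2$. □

The perturbations are now at most of the order of the accumulated noise, although the constant may be arbitrarily large. To deal with this we use the barrier function from the proof of Hopf's lemma [9].

**Lemma 4.4.** *Let $h_n>0$ be deterministic, with $h_n\to0$ and $\sum h_n=\infty$. Let*

$$Z_{n+1}=Z_n+h_ng_n+\sqrt{h_n}\chi_n$$

*be an adapted sequence in a Euclidean space, where $g_n$ is $\mathcal F_n$-measurable and $E[\chi_n\mid\mathcal F_n]=0$. Consider the event that $\liminf|Z_n|<\infty$ and that, for some $K$ and all large $n$,*

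$$|g_n|\le K(1+|Z_n|),\qquad E[\chi_n\chi_n^T\mid\mathcal F_n]\ge K^{-1}\mathrm{Id},\qquad E[|\chi_n|^4\mid\mathcal F_n]\le K.\tag{4.5}$$

*Almost surely on this event, $\{Z_n\}$ visits every open ball infinitely often.*

*Proof.* Fix integers $K,N$, and let $\sigma$ be the first $n\ge N$ at which (4.5) fails. Fix a ball $B$ with rational center $z$ and rational radius $\varrho$, and an integer $L>\varrho$. Put $\Psi(x)=e^{-\theta|x-z|^2}$.

If $N\le n<\sigma$ and $\varrho\le|Z_n-z|\le L+1$, Taylor's formula gives

$$E[\Psi(Z_{n+1})-\Psi(Z_n)\mid\mathcal F_n]\ge h_n\Psi(Z_n)\big(2\theta^2\varrho^2/K-C\theta\big)-C_\theta h_n^{3/2}.$$

Taking first $\theta$ and then $n$ large makes this at least $c'h_n$, with $c'>0$. Since $\Psi$ is bounded, a.s. either the process leaves the annulus or $\sigma<\infty$.

Let $G_n$ be the event that $\sigma<\infty$ or that $Z_m\in B$ for some $m\ge n$. For large $n$, optional stopping gives

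$$P(G_n\mid\mathcal F_n)\ge e^{-\theta L^2}-e^{-\theta(L+1)^2}\qquad\text{on }\{|Z_n-z|\le L\}.$$

For fixed $m\le n$ we have $G_n\subset G_m$, and $P(G_m\mid\mathcal F_n)\to I\{G_m\}$ by Lévy's zero–one law. Hence every $G_m$ occurs a.s. on the event that $|Z_n-z|\le L$ infinitely often. There are only countably many choices of $K,N,B,L$, so the claim follows. □

As in [14, 15], we finish by showing that the noise carries the iterate to a distance from which it is unlikely to return.

**Lemma 4.5.** $P(\Gamma)=0$.

*Proof.* First let $\ell<\infty$, and put $y_n=Y(X(n))$. Taylor's formula, (2.5), and Lemmas 4.2 and 4.3 give

$$y_{n+1}=y_n+\varepsilon_n[R(X(n))y_n+\tilde r_n+\tilde\zeta_n].$$

Here $R$ is extended by zero away from the origin, $\tilde r_n$ is $\mathcal F_n$-measurable, and $E[\tilde\zeta_n\mid\mathcal F_n]=0$. Almost surely on $\Gamma$, we have $\tilde r_n=O(n^{-1/2})$, and $\tilde\zeta_n-DY(X(n))\zeta_n$ has conditional $L^4$-norm $O(\varepsilon_n)$.

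Put $\rho_n=\varepsilon_n\sqrt n$ and $Z_n=y_n/\rho_n$. We have $\rho_n/\rho_{n+1}=1+O(1/n)$ and $\varepsilon_n=O(1/n)$, and $DY(0)$ is onto $E^+$. So $\{Z_n\}$ eventually satisfies (4.5) on $\Gamma$, with $h_n=1/n$. By Lemma 4.4,

$$\limsup|y_n|/\rho_n=\infty\qquad\text{a.s. on }\Gamma.\tag{4.6}$$

Fix $K$ and a large $N$. Let $\sigma$ be the first $n\ge N$ at which one of the following fails:

$$\langle R(X(n))y_n,y_n\rangle\ge0,\qquad|\tilde r_n|\le Kn^{-1/2},\qquad E[|\tilde\zeta_n|^2\mid\mathcal F_n]\le K.$$

Write $\hat y=y/|y|$, with $\hat0=0$. By convexity of the norm, for $N\le n\le m\le\sigma$,

$$|y_m|\ge|y_n|-K\sum_{j\ge n}\varepsilon_jj^{-1/2}+\sum_{j=n}^{m-1}\varepsilon_j\langle\hat y_j,\tilde\zeta_j\rangle.$$

The first sum is at most $C\rho_n$. The second, stopped at $\sigma$, is a martingale of total conditional variance at most $CK\rho_n^2$. By Kolmogorov's inequality, there is $L$ such that

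$$P(\Gamma\cap\{\sigma=\infty\}\mid\mathcal F_n)\le1/2\tag{4.7}$$

whenever $|y_n|\ge L\rho_n$. By (4.6) and Lévy's law, $P(\Gamma\cap\{\sigma=\infty\})=0$. These events cover $\Gamma$, up to a null set, as $K$ and $N$ vary. Hence $P(\Gamma)=0$.

Now let $\ell=\infty$, and put $Z_n=X(n)/\sqrt{\varepsilon_n}$. Since $\varepsilon_n/\varepsilon_{n+1}=1+o(\varepsilon_n)$, Lemma 4.2 shows that (4.5) eventually holds on $\Gamma$, with $h_n=\varepsilon_n$ and

$$g_n=\varepsilon_n^{-1/2}M_nf(X(n))+o(|Z_n|)+O(1).$$

We claim that

$$\liminf Q(Z_n)=-\infty\qquad\text{a.s. on }\Gamma.\tag{4.8}$$

Where $\liminf|Z_n|<\infty$, this follows from Lemma 4.4. Where $|Z_n|\to\infty$, (4.1) shows that the increments of $Q(Z_n)$ eventually have conditional mean at most $-\frac\kappa2\varepsilon_n|Z_n|^2$. Their conditional variance is $O(\varepsilon_n|Z_n|^2)$. The martingale strong law [11] then gives $Q(Z_n)\to-\infty$.

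Put $W_n=-Q(X(n))$. By (4.1) and Lemma 4.2, a.s. on $\Gamma$ there is $K$ such that, for all large $m$,

$$E[W_{m+1}-W_m\mid\mathcal F_m]\ge\tfrac\kappa2\varepsilon_m|X(m)|^2-K\varepsilon_m^2,$$

$$\operatorname{Var}(W_{m+1}\mid\mathcal F_m)\le K\varepsilon_m^2(|X(m)|^2+\varepsilon_m^2).$$

Fix $K$ and a large $N$, and let $\sigma$ be the first failure of these bounds from time $N$ on.

Suppose $W_n\ge2L\varepsilon_n$, with $L$ large. As long as $n\le m<\sigma$ and $W_m\ge L\varepsilon_n$, we have $|X(m)|^2\ge L\varepsilon_m/C$. The conditional mean of the increment is then at least $\kappa/(8K\varepsilon_n)$ times its conditional variance.

The Dubins–Savage inequality [8] states that a square integrable martingale $S$, started at zero and with predictable quadratic variation $\langle S\rangle$, satisfies

$$P(S_m\ge x+\beta\langle S\rangle_m\text{ for some }m)\le(1+x\beta)^{-1},\qquad x,\beta>0.$$

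Apply it conditionally to the stopped martingale part of $-W$, with $x=L\varepsilon_n$ and $\beta=\kappa/(8K\varepsilon_n)$. The probability that $W$ falls below $L\varepsilon_n$ by time $\sigma$ is at most $(1+\kappa L/(8K))^{-1}\le1/2$. Thus (4.7) holds whenever $Q(Z_n)\le-2L$. In view of (4.8), Lévy's law finishes the proof as before. □

We can now state the main results.

**Theorem 4.1.** *Assume* (B1)–(B3) *and* (G1)–(G3). *Let $\gamma>0$ and $b>0$, and fix $X(0)$. Then $P(X(n)\to0)=0$ for every schedule in $\mathcal S(\gamma,b)$ if and only if*

$$b\ge\frac\alpha2\qquad\text{and}\qquad\gamma+\lambda\lim_{n\to\infty}na(n)\ge\frac12.$$

*Proof.* Sufficiency is Case 1 of Lemma 4.5. Necessity follows from Theorems 3.1 and 3.2. □

**Theorem 4.2.** *Assume* (B1) *and* (B2), *and let $b>0$. The following are equivalent.*

(a) *For every gradient field satisfying* (B3), *every schedule in $\mathcal S(0,b)$, and every $X(0)$, we have $P(X(n)\to0)=0$.*

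(b) *$b\ge\alpha/2$ and $na(n)\to\infty$.*

*Proof.* That (b) implies (a) is Case 2 of Lemma 4.5. Conversely, take a gradient field with a generic saddle, which exists by Lemma 2.3. If $b<\alpha/2$, apply Theorem 3.2. If $\ell<\infty$, multiply the field by a positive constant so that $\ell\lambda<1/2$, and apply Theorem 3.1 with a small $\gamma>0$. □

## 5. Conclusions.

We close with some consequences and limitations.

1. For the stepsizes in (B1) with $\alpha=1$, the delay assumption of [2] asks only for a moment of some positive order. Excluding saddles requires order $1/2$. So the convergence to the equilibrium set in [2] cannot be sharpened to convergence to stable equilibria by a hypothesis on the noise such as (B2), even with independent uniform sampling.

2. In [19], a small gain $c$ in $a(n)=c/n$, or a stepsize of order $1/(n\log n)$, is used to make the algorithm shadow a single ODE trajectory. Theorem 4.1 shows a cost of this choice. For $a(n)=c/n$ and $0<\gamma<1/2$, guaranteed avoidance of a generic saddle requires $c\ge(1/2-\gamma)/\lambda$.

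3. The trapping probabilities obtained here are positive but may be small, because the entry events may be unlikely. In Theorems 3.1 and 3.2, the conditional probability of convergence after entry is $1-O(1/N)$. Full support of the noise is used only for entry; section 4 needs only that its variance be positive.

4. For an individual saddle, we have not decided the case $\gamma=0$, $a(n)=c/n$, $c\lambda\ge1/2$, $b\ge1/2$, where the answer may depend on the lower bound $\delta$. Nor have we treated avoidance for nongradient fields with $\gamma=0$ and $\ell=\infty$, nonhyperbolic equilibria, or the more general noise models of [12].
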